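# On the Provable Benefit of Finite Width in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for over-parameterized recurrent neural networks (RNNs) usually replace the kernel of the network by its infinite-width limit and treat the difference as an error. We ask whether this difference can be what makes learning possible. We consider a ReLU RNN of width $m$ with unscaled Gaussian initialization, and sequences of length $L$ whose first half is weakly correlated with the label and whose second half is noise. We prove:

1. At polynomial width, the mean activity of the untrained network determines the label. Thresholding it has vanishing error whenever the Bayes classifier does. The effect has size $m^{-1/2}$ and is absent from the limit kernel.
2. SGD on the output layer, or on the network linearized in its recurrent weights, learns the task from $m\cdot\mathrm{poly}(L)$ samples. At infinite width, both need $\exp(\Omega(L^{2/3}))$ samples to reduce the loss.
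3. For the output layer, the sample complexity is linear in the width, up to powers of $L$, from polynomial to stretched-exponential widths.

## 1 Introduction

An Elman RNN reads $x=(X_1,\dots,X_L)$ through

$$h_0=\phi(M_0),\qquad h_l=\phi(Wh_{l-1}+AX_l),\qquad f(W,x)=B^Th_L,\tag{1}$$

where $\phi(z)=\max(z,0)$ and $W\in\mathbb R^{m\times m}$. For large $m$ the following is known.

- Gradient methods fit the training data [1], and the neural tangent kernel (NTK) has a deterministic limit [5, 6].
- If the inputs are scaled down, SGD learns additive targets [2] and general smooth targets [3].
- Wang, Shen, Hu and Cao [4] allow inputs of constant norm. They compare the NTK matrix $H$ with a limit $H^\infty$ and bound the complexity $y^T(H^\infty)^{-1}y$.

Two issues remain. First, these generalization results all weaken the input: the analysis in [4] gives $A$ variance $2/(L^3m)$, although Algorithm 1 of that paper lists the usual $2/m$. Second, their sample bounds essentially do not depend on $m$, because $H-H^\infty$ enters only as an error term.

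We keep the variance $2/m$ and ask:

- Can $H-H^\infty$ carry information about distant inputs that $H^\infty$ has lost?
- If so, how does the sample complexity depend on the width?

**Our Result.** We answer both questions for a delayed evidence task, whose Bayes rule is the sign of the additive function $\sum_{l\le L/2}X_l$.

**Theorem 1 (Informal).** *For $\mathrm{poly}(L)\le m\le e^{cL^{2/3}}$, SGD on the output layer reaches small population loss after $m\cdot L^{\pm O(1)}$ samples, and not sooner. For the network linearized in $W$, the number lies between $\sqrt m\,L^{-O(1)}$ and $mL^{O(1)}$. At infinite width it is $e^{\Omega(L^{2/3})}$ in both cases.*

**Contribution.**

- We prove that a finite network beats its own infinite-width limit superpolynomially, **without feature learning**. We know of no earlier separation of this kind for RNNs.
- We give a polynomial learning guarantee across a delay of $L/2$ steps, with **no rescaling of the inputs or input weights**.
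- We identify the mechanism. The norm of the state accumulates finite-width fluctuations. Their label-dependent part has order at least $L^{5/3}$ times the bias of the tokens, while near the Bayes threshold their noise has order at most $L^{7/6}$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The length $L$ is a sufficiently large multiple of 4, and $m\ge L^{C_0}$, where $C_0$ is chosen after all other constants. Put $\Lambda=L+\log m$. We write $O^*(t)$ for a quantity of norm at most $\Lambda^Ct$, and $U\approx V$ for $U-V=O^*(m^{-1/2})$.

## 2 Preliminaries

### 2.1 The Task

Fix $0<\epsilon\le1/2$. Under the distribution $\mathcal D$, the label $y\in\{\pm1\}$ is uniform. Given $y$, the tokens $X_l\in\{\pm1\}$ are independent, with

$$\mathbb E[X_l\mid y]=\epsilon y\quad(l\le L/2),\qquad \mathbb E[X_l\mid y]=0\quad(l>L/2).$$

The two classes have KL divergence $O(\epsilon^2L)$. Hence no classifier has vanishing error unless $\epsilon^2L\to\infty$.

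### 2.2 The Network and Its Features

The entries of $W$, $A$ and $M_0$ are independent $N(0,2/m)$. We take $B\sim N(0,I_m)$, so that

$$H(x,x')=\tfrac1m\langle\nabla_Wf(W,x),\nabla_Wf(W,x')\rangle$$

has a nonzero limit. We use two feature maps, each with an output bias:

$$\Phi_B(x)=(h_L(x),1),\qquad \Phi_W(x)=(m^{-1/2}\nabla_Wf(W,x),1).$$

The first trains the output layer. The second trains $W$ in the lazy limit of [7], with the initial output subtracted.

A *word* $p$ is a string of at most $L$ signs. Write $h_p$ for the state after reading it, $X_p$ for its last letter and $p^-$ for the word with that letter removed. Put $Q_p=|p|+1$, and write $q\prec p$ if $q$ is a proper prefix of $p$. The normalized *mean activity* is

$$T(p)=\sqrt{\pi/m}\;\mathbf 1^Th_p,\qquad T_k(x)=T(x_{\le k}).$$

### 2.3 Limit Kernels

Let $\Gamma(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$, so that $\Gamma'(u)=1-\frac1\pi\arccos u$. Set $\Sigma(\emptyset,\emptyset)=1$, and $\Sigma(p,q)=0$ if exactly one word is empty. Define recursively

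$$\Sigma(p,q)=K(p^-,q^-)+X_pX_q,\qquad u(p,q)=\frac{\Sigma(p,q)}{\sqrt{Q_pQ_q}},\qquad K(p,q)=\sqrt{Q_pQ_q}\,\Gamma(u(p,q)).$$

With $u_t=u(x_{\le t},x'_{\le t})$, put

$$\Theta(x,x')=\sum_{l=1}^L l\,\Gamma(u_{l-1})\prod_{t=l}^L\Gamma'(u_t).$$

Then $K$ and $\Theta/2$ are the usual limits of $\langle h_p,h_q\rangle$ and $H$.

Both $\Gamma$ and $\Gamma'$ have nonnegative Taylor coefficients. By the Schur product theorem and induction on length, $\Sigma$ is positive semidefinite. Let $(Z_p)$ be the centered Gaussian process with covariance $\Sigma$. For functions of $Z$, $\|\cdot\|$ is the $L^2$ norm.

## 3 Main Results

Put

$$\nu_B=\frac1{\epsilon^2L}+\frac{\log^2L}{L^{1/3}},\qquad \nu_W=\nu_B+\frac1{\epsilon^2L^{1/3}}.$$

**Theorem 2.** *Let $k\in\{L-1,L\}$ and $\delta\in(0,1)$, with $C\nu_B\le\delta^3$. With probability at least $1-\delta$ over the weights, the numbers $\theta=\mathbb E_{\mathcal D}T_k$ and $s=\mathbb E_{\mathcal D}[yT_k]$ satisfy*

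$$|\theta|\le C\sqrt L,\qquad |s|\ge\frac{c\,\delta\,\epsilon L^{7/6}}{\sqrt m},\qquad \mathbb E_{\mathcal D}\Big(\frac{T_k-\theta}{s}-y\Big)^2\le\frac{C\nu_B}{\delta^3}.$$

**Remark 3.1.** We have $\nu_B\to0$ exactly when $\epsilon^2L\to\infty$. So the untrained network attains the information-theoretic threshold.

Let $\ell(z)=\log(1+e^{-z})$ and $L_{\mathcal D}(w)=\mathbb E_{\mathcal D}\,\ell(y\langle w,\Phi(x)\rangle)$.

> **Algorithm 1 (SGD).** Set $w^0=0$. For $t=1,\dots,n$, draw $(x_t,y_t)\sim\mathcal D$ and set $w^t=w^{t-1}-\eta\nabla_w\ell(y_t\langle w^{t-1},\Phi(x_t)\rangle)$.

In the next two theorems $\Phi=\Phi_\star$ with $\star\in\{B,W\}$. Probabilities refer to the weights and expectations to the training samples.

**Theorem 3.** *For all $\gamma,\delta\in(0,1)$ there is $C_1=C_1(\gamma,\delta)$ such that the following holds. If $\nu_\star\le1/C_1$, $\eta=1/(C_1L^2)$ and $n\ge C_1^2\,mL^{2/3}/\epsilon^2$, then with probability at least $1-\delta$,*

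$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,L_{\mathcal D}(w^t)\le\gamma .$$

*In particular, the average 0–1 error is at most $\gamma/\log2$.*

**Theorem 4.** *Let $n_B=L^{-C}\min(m,e^{cL^{2/3}})$ and $n_W=L^{-C}\min(\sqrt m,e^{cL^{2/3}})$. With probability at least $1-1/L$:*

*(a) Every $w$ satisfies $L_{\mathcal D}(w)\ge\log2-\|w\|/\sqrt{n_\star}$.*

*(b) For every $\eta\le1$ and every $t$, Algorithm 1 satisfies $\mathbb E\,L_{\mathcal D}(w^t)\ge\log2-\sqrt{t/n_\star}$.*

*(c) Ridge regression on $\Phi_B$, with at most $n_W$ samples and any ridge parameter, has population squared loss at least $1-1/L$.*

*Parts (a) and (b) hold with $m=\infty$ for the limit kernels $K+1$ and $\Theta/2+1$.*

**Remark 3.2.** Take $\epsilon=1/2$. Width $L^{C_0}$ then learns in polynomial time, while infinite width does not. Theorems 3 and 4(b) together give Theorem 1.

## 4 Sketch Proof of the Main Theorems

The proofs rest on four statements. They are proved in Appendices B–E and assembled in Appendix F.

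### 4.1 Forward Correlation

In the limit, one step adds exactly 1 to $\|h\|^2$. At finite width there is also an input-dependent error. Since ReLU is homogeneous, later steps do not damp it. The accumulated error in $T$ is described by the centered variable

$$\Xi(p)=\sum_{q\prec p}\big(2\phi(Z_q)^2-Q_q\big)+2\sqrt{Q_p}\,\big(\sqrt{2\pi}\,\phi(Z_p)-\sqrt{Q_p}\big).$$

**Theorem 5.** *There is an event $\mathcal E$, determined by $(W,A,M_0)$, with $\Pr(\mathcal E^c)\le e^{-\Lambda^2/2}$ and $\|W\|\le4$ on $\mathcal E$, such that for all inputs $x,x'$:*

*(a) On $\mathcal E$, all prefixes $p,q$ of $x,x'$ satisfy $\langle h_p,h_q\rangle\approx K(p,q)$ and $T(p)\approx\sqrt{Q_p}$.*

*(b) $\mathbb E[1_{\mathcal E}\langle h_x,h_{x'}\rangle]=K(x,x')+O^*(1/m)$.*

*(c) There are independent copies $\Xi^1,\dots,\Xi^m$ of $\Xi$, restricted to these prefixes, such that on $\mathcal E$,*

$$Y(p):=2\sqrt{mQ_p}\,\big(T(p)-\sqrt{Q_p}\big)\approx m^{-1/2}\sum_{i=1}^m\Xi^i(p).$$

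### 4.2 Signal and Noise

**Theorem 6.** *For $k\in\{L-1,L\}$ and $\Xi=\Xi(x_{\le k})$,*

$$S^2:=\|\mathbb E_{\mathcal D}[y\,\Xi]\|^2\ge c\,\epsilon^2L^{10/3},$$

$$V:=\mathbb E_{\mathcal D}\|\Xi-\mathbb E_{\mathcal D}[\Xi\mid y]\|^2\le CL^{7/3}\big(1+\epsilon^2L^{2/3}\log^2L\big).$$

Thus $(V+1)/S^2\le C\nu_B$, which leads to Theorem 2.

### 4.3 Backward Correlation

**Theorem 7.** *For all inputs $x,x'$:*

*(a) $\mathbb E[1_{\mathcal E}H(x,x')]\approx\frac12\Theta(x,x')$.*

*(b) With $U=\frac{2\sqrt\pi}mB\mathbf 1^T$,*

$$\mathbb E\big[1_{\mathcal E}\big(\langle U,m^{-1/2}\nabla_Wf(W,x)\rangle-T_{L-1}(x)\big)^2\big]\le CL^2/m.$$

So both feature maps can read the mean activity, which gives Theorem 3. Theorem 4 follows from Theorems 5(b) and 7(a) and the next estimate.

**Theorem 8.** *For independent samples $(x,y)$ and $(x',y')$,*

$$|\mathbb E[yy'K(x,x')]|+|\mathbb E[yy'\Theta(x,x')]|\le e^{-cL^{2/3}}.$$

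## 5 Discussion

The key observation in [4] is that the hidden states of different inputs become nearly parallel. We use the same degeneracy for states at *different times*. Such pairs do not appear in the limit NTK, because the corresponding backward correlations vanish [2, 4]. They do appear in $\Xi$, and our lower bound on $S^2$ collects a positive contribution from each of order $L^2$ pairs of times. For nearly uniform tokens, the same pairs almost cancel in $V$. The proof therefore uses weight sharing, which the limit kernel of the output does not detect.

There is no conflict with the theorem of [4], which is proved for smaller input weights. At the usual scale, however, the comparison with $H^\infty$ can lose a superpolynomial factor, even though $H$ converges to it.

## 6 Related Work

**Over-parameterized RNNs.** The closest learning results are [2, 3, 4]. Panigrahi and Goyal [3] note that their bound becomes exponential in $L$ without input normalization. We take the Gram–Schmidt treatment of shared weights from [1]; it is an instance of Gaussian conditioning [8]. Polynomial degeneracy of ReLU correlations appears in [9, 4]. The exponent $2/3$ in Lemma B.1 agrees with the mean-field scaling found for dropout in [10].

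**Finite width.** Segadlo et al. [11] compute finite-width corrections for RNNs by field theory and find that cross-time fluctuations enlarge them. Seleznova [12] computes exact signal energies for linear recurrences. For feed-forward ReLU networks, fluctuations of the norm are studied in [13], and [14] shows that a radial fluctuation from the first layer persists by homogeneity. These works concern signal propagation and do not give our learning separation. Advantages of finite width are known for Bayesian networks that learn representations [15]. For regression on independent random features with tuned ridge, Simon et al. [16] find that more features always help. The neurons of an RNN are not independent features.

**Integration.** Line attractors are a classical model of evidence integration [17] and have been found in trained RNNs [18]. In Theorem 2 the radial direction of an untrained network plays this role.

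## 7 Conclusion and Future Work

A random ReLU RNN keeps distant evidence in its norm, with strength $m^{-1/2}$. Widening the network weakens this memory and raises the cost of learning from it.

Our results have limits. They concern one family of distributions, and $W$ is trained only in the linearized model. The lower bounds are for logistic and squared loss, not 0–1 error. For $\Phi_W$ a gap between $\sqrt m$ and $m$ remains, and we have not optimized powers of $L$. It would be interesting to know whether non-lazy training amplifies the same channel.

# Supplementary Materials

## A Probability and Matrix Lemmas

**Lemma A.1 (conditioning).** *Let $\mathbf M$ have $m$ rows, at least $r$ columns and independent $N(0,2/m)$ entries. Let $z_1,\dots,z_r$ be queries, each a function of the earlier answers $\mathbf Mz_j$. There is an $m\times r$ matrix $G$ of independent standard Gaussians with $\mathbf Mz_j=\sqrt{2/m}\,G\tilde z_j$ for all $j$. The coordinate vectors $\tilde z_j$ are the rows of a Cholesky factor of the Gram matrix of the queries. The first $j$ answers are functions of the first $j$ columns of $G$.*

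*Proof.* Apply Gram–Schmidt to get orthonormal $o_1,\dots,o_r$, choosing a new unit vector measurably whenever a query lies in the previous span. Each $o_j$ is a function of $\mathbf Mo_1,\dots,\mathbf Mo_{j-1}$. Given these, $\mathbf M$ is still Gaussian on the orthogonal complement of $o_1,\dots,o_{j-1}$. Take $G=\sqrt{m/2}\,[\mathbf Mo_1,\dots,\mathbf Mo_r]$. ∎

Let $P_m$ average over the rows $g$ of $G$. Let $P$ integrate over a fresh standard Gaussian $g$, with all other arguments fixed. Put $1_a=1\{g\cdot a>0\}$ and $\tilde g=(1,g)$.

**Lemma A.2.** *If $r\le10L$, then with probability at least $1-e^{-\Lambda^2}$,*

$$\sup_{a,a'}\big\|(P_m-P)[2\cdot1_a1_{a'}\,\tilde g\tilde g^T]\big\|\le\tau:=\Lambda^C/\sqrt m .$$

*Proof.* Multiply by $1\{\|g\|_\infty\le2\Lambda\}$. This changes no sample, except with probability $2mre^{-2\Lambda^2}$, and changes each expectation by at most $1/m$. For each matrix entry, the resulting functions are bounded by $8\Lambda^2$ and have at most $(2m+1)^{2r}$ restrictions to any $2m$ points. Symmetrization and Hoeffding's inequality bound the probability of a deviation $t=C\Lambda^3/\sqrt m$ by $4(2m+1)^{2r}e^{-cmt^2/\Lambda^4}\le e^{-2\Lambda^2}$. Sum over the entries. ∎

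**Lemma A.3.** *Suppose $L^{-C}I\preceq K_0\preceq L^CI$, the dimension is $O(L)$, and $K_1\approx K_0$ is symmetric. Then the Cholesky factors satisfy $F_1\approx F_0$.*

*Proof.* Along the segment $K_t=F_tF_t^T$, the lower triangular matrix $F_t^{-1}\dot F_t$ and its transpose sum to $F_t^{-1}\dot K_tF_t^{-T}$. Hence $\|\dot F_t\|_F\le\|F_t\|\,\|K_t^{-1}\|\,\|K_1-K_0\|_F$. ∎

## B The Limit Kernel: Proof of Theorem 8

The function $\omega(e)=1-\Gamma(1-e)$ is increasing and concave on $[0,2]$. From $\sqrt{2e}\le\arccos(1-e)\le\pi\sqrt e$ we get

$$1-\sqrt e\le\Gamma'(1-e)\le1-\sqrt{2e}/\pi,\qquad e\,\Gamma'(1-e)\le\omega(e)\le e-\tfrac14e^{3/2}.\tag{2}$$

Let $k=|p|\le|q|$. For $t\le k$, let $p_t,q_t$ be the prefixes of lengths $t$ and $t+|q|-k$. Put $u_t=u(p_t,q_t)$, $N_t=\sqrt{Q_{p_t}Q_{q_t}}$ and $\rho_t=X_{p_t}X_{q_t}$. Then

$$N_tu_t=N_{t-1}\Gamma(u_{t-1})+\rho_t,\qquad u_0=1\{|p|=|q|\}.\tag{3}$$

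By Cauchy–Schwarz, $N_t\ge N_{t-1}+1$. So $e_t=1-u_t$ and $d_t=N_te_t$ satisfy

$$d_t\ge N_{t-1}\omega(e_{t-1})+1-\rho_t\ge\Gamma'(u_{t-1})\,d_{t-1}+1-\rho_t.\tag{4}$$

**Lemma B.1.** *For all $\rho\in[-1,1]^k$, the solution of (3) has $e_t\le16(t+1)^{-2/3}$. For words $p\ne q$, we have $-\frac12\le u(p,q)\le1-L^{-4}$.*

*Proof.* Both $1-N_{t-1}/N_t$ and $1/N_t$ are at most $1/(t+1)$, so $e_t\le\omega(e_{t-1})+2/t$. The first claim is trivial while its right side is at least 2. After that, $16t^{-2/3}\le4$, and $e-\frac14e^{3/2}$ increases on $[0,4]$. Induction gives

$$e_t\le16t^{-2/3}-14/t\le16(t+1)^{-2/3}.$$

The bound $u\ge-\frac12$ follows from $\Gamma\ge0$. If $p\ne q$, then $u_0=0$ or some $\rho_t=-1$, so some $d_t\ge1$. By (2) and (4), if $d_{t-1}\ge\lambda$ with $\lambda\le L^{-2}$, then $d_t\ge\lambda(1-1/L)$. Thus $d_k\ge L^{-2}/4$ and $e_k\ge L^{-4}$. ∎

**Lemma B.2.** *The matrices $K$ and $\Gamma'(u(\cdot,\cdot))$, indexed by all words, are $\succeq L^{-C}I$.*

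*Proof.* Let $j=L^6+1$. There are fewer than $2^{L+1}$ words. The entrywise powers $u^{\circ j}$ and $u^{\circ(j+1)}$ have unit diagonal and other entries of modulus at most $e^{-L^2}$, so both are $\succeq I/2$. The coefficient of $u^j$ in $\Gamma'$ and that of $u^{j+1}$ in $\Gamma$ are at least $cj^{-5/2}$. All other terms are positive semidefinite. ∎

Let $u^{(j)}_t$, $t\ge j$, solve (3) restarted from $u^{(j)}_j=1$. It depends only on $\rho_{j+1},\dots,\rho_t$, and $u_t\le u_t^{(j)}\le1$.

**Lemma B.3.** *Suppose the signs $\rho_t$ are random, with $\Pr(\rho_t=-1\mid\rho_1,\dots,\rho_{t-1})\ge1/4$. Then*

$$\mathbb E[u_t^{(j)}-u_t]\le2\,\mathbb E\prod_{i=j}^{t-1}\Gamma'(u_i^{(j)})\le Ce^{-c(t-j)/L^{1/3}}.$$

*Proof.* By convexity, step $i\to i+1$ multiplies $N_i(u^{(j)}_i-u_i)$ by at most $\Gamma'(u_i^{(j)})$. This gives the first inequality.

For the second, split the indices after $j$ into blocks of length $2M$, where $M=\lceil L^{1/3}\rceil$. Call a block good if its first half has at least $M/8$ negative signs. Given the past, this has probability at least $1/7$.

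Suppose the product over a good block exceeds $1/2$. Applying (4) to the restarted solution gives $d_i\ge M/8$, hence $e_i\ge M/(16L)$, throughout the second half. By (2), the product is then at most $\exp(-M^{3/2}/(10\sqrt L))\le e^{-1/10}$. So every good block contributes a factor at most $e^{-1/10}$. Every other factor is at most 1. ∎

*Proof of Theorem 8.* Each $u_t^{(L/2)}$ depends only on the second halves of $x,x'$. Any function of these variables is therefore uncorrelated with $yy'$.

The terms of $\Theta$ with $l\le3L/4$ are at most $L\prod_{t=3L/4}^{L-1}\Gamma'(u_t^{(3L/4)})$. In the remaining terms, and in $K$, replace each $u_t$ by $u_t^{(L/2)}$. Only indices $t\ge3L/4$ occur there. Since $\Gamma$ is Lipschitz and $\Gamma'$ is $\frac12$-Hölder, Lemma B.3 and Jensen's inequality bound the total expected error by $L^Ce^{-cL^{2/3}}$. ∎

## C Forward Correlation: Proof of Theorem 5

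Fix $x,x'$ and apply Lemma A.1 to $\mathbf M=[W,A,M_0]$. Query the last two columns, and then $(h_p,0,0)$ for the distinct prefixes $p$ in order of length. Let $\mathcal E$ be the event that $\|W\|\le4$ and that Lemma A.2 holds for all $4^L$ pairs. It has the stated probability, and we work on it.

Let $a_p$ be the coordinate vector of $(h_{p^-},X_p,0)$, or of $(0,0,1)$ if $p=\emptyset$. Then $h_p=\sqrt{2/m}\,\phi(Ga_p)$, so

$$\langle h_p,h_q\rangle=\kappa(a_p,a_q)+R(a_p,a_q),\tag{5}$$

where

$$\kappa(a,a')=\|a\|\|a'\|\,\Gamma(\cos\angle(a,a')),\qquad R(a,a')=(P_m-P)[2\phi(g\cdot a)\phi(g\cdot a')].$$

In particular,

$$\|a_p\|^2=Q_p+\sum_{q\prec p}R(a_q,a_q),\qquad T(p)=\|a_p\|+\sqrt{2\pi}\,(P_m-P)\phi(g\cdot a_p).\tag{6}$$

Integrate $\nabla_a\phi(g\cdot a)=1_ag$ along a segment and apply Lemma A.2. This shows that $R$ is $\tau\|a'\|$-Lipschitz in $a$, and symmetrically in $a'$. It also shows that $(P_m-P)\phi(g\cdot a)$ is $\tau$-Lipschitz. Both vanish at $a=0$.

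**(a)** Induction in (6) gives $\|a_p\|^2\approx Q_p$ and $T(p)\approx\sqrt{Q_p}$. Regard $\kappa$ as a function of $\|a\|^2$, $\|a'\|^2$ and $\langle a,a'\rangle$. In our range it is $L^C$-Lipschitz in the first two arguments. Its derivative in the third is $\Gamma'\in[0,1]$. For nonempty words, $\langle a_p,a_q\rangle=\langle h_{p^-},h_{q^-}\rangle+X_pX_q$, and otherwise $\langle a_p,a_q\rangle=\Sigma(p,q)$. So the errors in (5) only add along the recursion, which proves (a).

The Gram matrix of the queries is therefore $\approx I_2\oplus K$. By Lemmas B.2 and A.3, $a_p\approx\bar a_p$ for *deterministic* vectors with $\langle\bar a_p,\bar a_q\rangle=\Sigma(p,q)$. The Lipschitz bounds now give

$$R(a_p,a_q)=R(\bar a_p,\bar a_q)+O^*(1/m),\tag{7}$$

and likewise for the last term of (6).

**(c)** Substitute (7) into (6) and expand $\|a_p\|$ around $\sqrt{Q_p}$. The processes $(g\cdot\bar a_p)_p$, one for each row of $G$, are independent copies of $Z$. This proves (c).

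**(b)** We claim that

$$\langle h_p,h_q\rangle-K(p,q)=(P_m-P)\psi_{p,q}+O^*(1/m)$$

for a deterministic function $\psi_{p,q}$ with $P\psi_{p,q}^2\le L^C$. For $p=q$ this follows from (5)–(7).

For $p\ne q$, Lemma B.1 bounds the second derivatives of $\kappa$ near the limit point by $L^C$. Expand (5) to first order, and use (6) and (7) for the norms and for $R$. The error of the pair $(p^-,q^-)$ enters with the deterministic coefficient $\Gamma'(u(p,q))\in[0,1]$. So the norms of the $\psi$'s and the remainders again only add, and the claim follows.

Finally, $(P_m-P)\psi_{x,x'}$ has mean zero. By Cauchy–Schwarz, its expectation over $\mathcal E^c$ is $O^*(1/m)$. ∎

## D Signal and Noise: Proof of Theorem 6

**Signal.** By Gaussian integration by parts, the projection of $\varphi(Z_p)$ onto the linear span of the process is $\mathbb E[\varphi'(Z_p)]\,Z_p$. So the projection of $\Xi$ is $\sum_{l\le k}\beta_lZ_{x_{\le l}}$, with deterministic $\beta_l\ge\sqrt{l+1}$. For independent samples,

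$$S^2\ge\sum_{l,l'}\beta_l\beta_{l'}\,\mathbb E\big[yy'\,\Sigma(x_{\le l},x'_{\le l'})\big].\tag{8}$$

Let $l\le l'$. By (3), $\Sigma(x_{\le l},x'_{\le l'})$ is a power series in the variables $\rho_t=X_tX'_{t+l'-l}$. Its coefficients are nonnegative, and it converges at $\rho=(1,\dots,1)$. Every monomial contributes a nonnegative amount to (8), because $\mathbb E[y\prod_{t\in I}X_t]\ge0$ for every set $I$.

Keep only the linear monomials with $L/4\le l\le l'\le L/2$ and $l-L^{1/3}\le t\le l$. The coefficient of $\rho_t$ is $\prod_{i=t}^{l-1}\Gamma'(u_i)$, evaluated at $\rho=0$. By (2) and Lemma B.1, it is at least $(1-CL^{-1/3})^{L^{1/3}}\ge c$. Also $\mathbb E[yy'\rho_t]=\epsilon^2$. There are $cL^2$ pairs $(l,l')$, each with $\beta_l\beta_{l'}\ge cL$ and at least $L^{1/3}$ monomials. Hence $S^2\ge c\,\epsilon^2L^{10/3}$.

**Noise.** Condition on $y$, and let $x,x'$ be independent with this label. Since $\phi$ is Lipschitz, Lemma B.1 bounds the variance of the last term of $\Xi$ by $CL^{4/3}$.

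For the other terms, write

$$\mathbb E_Z[2\phi(Z_p)^2\cdot2\phi(Z_q)^2]=Q_pQ_q\Psi(u(p,q)).$$

Gaussian interpolation gives $\Psi'=8\Gamma\in[0,8]$. For lengths $l\le l'$, this expression is a function $F(\rho)$ of the signs in (3). By Lemma B.1, its values lie in an interval of length $CL^{4/3}$.

The variance of the sum in $\Xi$ is $\sum_{l,l'<k}c_{l,l'}$, where $c_{l,l'}$ is symmetric and, for $l\le l'$,

$$c_{l,l'}=\mathbb EF\big((X_tX_{t+l'-l})_t\big)-\mathbb EF\big((X_tX'_{t+l'-l})_t\big).$$

The diagonal terms contribute at most $CL^{7/3}$.

Let $l<l'$ and $b=\lceil CL^{1/3}\log L\rceil$. In both expectations, each $\rho_t$ contains a token that is absent from the earlier signs, so Lemma B.3 applies. If $l>b$, replace $u_l$ by $u_l^{(l-b)}$. This changes each expectation by at most 1 and preserves the bound on the range. In all cases, the function now depends on at most the last $b$ signs.

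If $l'-l\ge b$, the two windows of tokens are disjoint. The signs then have the same law in both expectations, so $|c_{l,l'}|\le2$.

If $0<l'-l<b$, the signs in either expectation are functions of at most $2b$ independent tokens, with means $|\epsilon_i|\le\epsilon$. Flipping all these tokens leaves the signs unchanged. So only the even part of the density $\prod_i(1+\epsilon_iX_i)$ matters. By Parseval, its squared $L^2$ distance from 1 is at most $\cosh(2b\epsilon^2)-1$. Under uniform tokens, the signs are exactly uniform in both expectations. The two laws are therefore within total variation distance $Cb\epsilon^2$, a bound that is trivial if $b\epsilon^2\ge1$. So $|c_{l,l'}|\le2+CL^{4/3}b\epsilon^2$.

Summing over all pairs gives $V\le CL^{7/3}(1+b^2\epsilon^2)$. ∎

## E Backward Correlation: Proof of Theorem 7

We compute gradients through directional derivatives. Let $W'$ be an independent copy of $W$, and let $D_p$ be the diagonal activation matrix at $p$. Suppose the vectors $v_p\in\mathbb R^m$ are functions of the forward states, with $\langle v_p,v_q\rangle\approx\Pi(p,q)$ on $\mathcal E$ for a deterministic $\Pi$ satisfying $|\Pi|\le L$. Define

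$$\dot h_\emptyset=0,\qquad \dot h_p=D_p(W\dot h_{p^-}+W'v_p).$$

Define also

$$\Theta_\Pi(p,q)=\Gamma'(u(p,q))\big(\Theta_\Pi(p^-,q^-)+\Pi(p,q)\big),$$

with $\Theta_\Pi=0$ if either word is empty.

Apply Lemma A.1 to $[W,A,M_0,W']$. Make the queries of Appendix C first, then queries spanning the $(0,0,0,v_p)$, and then the $(\dot h_p,0,0,0)$ for nonempty $p$. Let $\mathcal E'\subset\mathcal E$ be the event that Lemma A.2 also holds for the enlarged $G$.

On $\mathcal E$ we have $\|\dot h_p\|\le C^L\|W'\|$, and $\Pr(\mathcal E\setminus\mathcal E')\le e^{-\Lambda^2}$. So $\mathcal E\setminus\mathcal E'$ contributes at most $1/m$ to the expectations below.

**Lemma E.1.** *On $\mathcal E'$, $\langle\dot h_p,h_q\rangle\approx0$ and $\langle\dot h_p,\dot h_q\rangle\approx\Theta_\Pi(p,q)$.*

*Proof.* Let $c_p$ be the coordinate vector of $(\dot h_{p^-},0,0,v_p)$. Put $\hat J(a,a')=P_m[2\cdot1_a1_{a'}gg^T]$, and define $J$ in the same way with $P$. Then $\|\hat J-J\|\le\tau$, and

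$$\langle\dot h_p,h_q\rangle=c_p^T\hat J(a_p,a_q)a_q,\qquad \langle\dot h_p,\dot h_q\rangle=c_p^T\hat J(a_p,a_q)c_q.$$

Symmetry of the Gaussian gives $J(a,a)=I$, and hence $\|J(a,a')\|\le1$. With $u=\cos\angle(a,a')$, the matrix $J(a,a')$ acts as $\Gamma'(u)I$ on $\{a,a'\}^\perp$. Moreover,

$$J(a,a')a'=\nabla_a\kappa(a,a')=\Gamma'(u)\,a'+\frac{\sqrt{1-u^2}\,\|a'\|}{\pi\|a\|}\,a.\tag{9}$$

From $J(a,a)=I$, induction gives $\|c_p\|^2\le CL^2$ and $\langle\dot h_p,h_p\rangle\approx0$. Now $\langle c_p,a_q\rangle=\langle\dot h_{p^-},h_{q^-}\rangle$, or 0 if $q$ is empty. So (9) gives $\langle\dot h_p,h_q\rangle\approx\Gamma'\cdot\langle c_p,a_q\rangle$. Since $\Gamma'\le1$, iterating proves the first claim.

By the first claim and Lemma B.1, the projection of $c_q$ onto the span of $a_p,a_q$ is $\approx0$. The same lemma gives $\Gamma'(\cos\angle(a_p,a_q))\approx\Gamma'(u(p,q))$. Therefore

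$$\langle\dot h_p,\dot h_q\rangle\approx\Gamma'(u(p,q))\big(\langle\dot h_{p^-},\dot h_{q^-}\rangle+\Pi(p,q)\big),$$

and iterating proves the second claim. ∎

**(a)** Take $v_p=h_{p^-}$, so that $\Theta_\Pi(x,x')=\Theta(x,x')$. Then $\dot h_x$ is the derivative of $h_L(x)$ in the direction $W'$, and

$$\mathbb E_{W'}\langle\dot h_x,\dot h_{x'}\rangle=\frac2m\sum_i\langle\nabla_Wh_{L,i}(x),\nabla_Wh_{L,i}(x')\rangle=2\,\mathbb E_BH(x,x').$$

Lemma E.1 finishes the proof.

**(b)** Use a single input $x$. Let the first column of $W'$ be $\zeta=\sqrt{2/m}\,B$, and take $v_p=T(p^-)\mathbf e_1$. Then $\dot h_x$ is the derivative of $h_L(x)$ in the direction $U/\sqrt2$. Hence

$$\langle U,m^{-1/2}\nabla_Wf\rangle=\langle\zeta,\dot h_x\rangle.$$

The single query $(0,0,0,\mathbf e_1)$ spans the $v_p$. It is orthogonal to the earlier queries, so its coordinate vector is a new basis vector $\iota$.

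Here $\Pi(p,q)=\sqrt{Q_{p^-}Q_{q^-}}$. By induction, $\Theta_\Pi$ is positive semidefinite. Lemma B.2 then gives $\Theta_\Pi\succeq\Gamma'(u)\circ\Pi\succeq L^{-C}I$ on nonempty words. By Lemma E.1, the Gram matrix of all queries is $\approx I_2\oplus K\oplus1\oplus\Theta_\Pi$.

Lemma A.3 gives $c_x\approx\bar c$ for a deterministic $\bar c$. This vector vanishes on the forward coordinates, and satisfies $\langle\iota,\bar c\rangle=\sqrt L$ and $\|\bar c\|^2\le L^2$. Since $\langle\iota,c_x\rangle=T_{L-1}(x)$,

$$\langle\zeta,\dot h_x\rangle-T_{L-1}(x)=\iota^T(\hat J(a_x,a_x)-I)c_x=P_m[2\cdot1_{a_x}(g\cdot\iota)(g\cdot\bar c)]-\sqrt L+O^*(1/m).$$

The indicators $1_{a_x}$ depend only on the forward columns of $G$. Given those columns, the main term has mean $2\sqrt L\,(P_m-P)1_{a_x}$ and variance at most $CL^2/m$.

Half-spaces through the origin in $\mathbb R^r$ have VC dimension $r$. So $\mathbb E\sup_a|(P_m-P)1_a|\le C\sqrt{r/m}$ by [19, Theorem 8.3.23]. By Efron–Stein, this supremum has variance at most $1/m$. As $r\le10L$, the main term has second moment at most $CL^2/m$. ∎

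## F Generalization: Proofs of Theorems 2–4

**Proof of Theorem 2.** Evaluate $Y$ and $\Xi$ at the prefix of length $k$. Put $\bar s=\mathbb E_{\mathcal D}[yY]$ and $v=\mathbb E_{\mathcal D}\mathrm{Var}(Y\mid y)$. Theorem 5(c) gives

$$\mathbb E[1_{\mathcal E}(Y(x)-Y(x'))^2]\le2\|\Xi(x)-\Xi(x')\|^2+1.$$

Averaging over pairs with the same label gives $\mathbb E[1_{\mathcal E}v]\le2V+1$.

Draw $x^+,x^-$ independently from the two classes, and let $\Delta=\Xi(x^+)-\Xi(x^-)$. By Chebyshev's inequality, $\|\Delta\|\ge S\ge1$ except with probability $2V/S^2$. Also $\mathbb E_Z|\Delta|^3\le L^C$. For such a pair and any $\alpha\in(0,1)$, Theorem 5(c) and the Berry–Esseen theorem give

$$\Pr\big(|Y(x^+)-Y(x^-)|\le4\alpha S\big)\le4\alpha+O^*(m^{-1/2}).$$

Given the weights, $Y(x^+)-Y(x^-)$ has mean $2\bar s$ and variance $2v$. Another use of Chebyshev's inequality, with Theorem 6, yields

$$\Pr(|\bar s|\le\alpha S)\le4\alpha+C\nu_B/\alpha^2+O^*(m^{-1/2}).$$

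For $\alpha=\delta/20$, the right side is at most $\delta/2$. Here we use $\delta^3\ge C\nu_B\ge L^{-1/3}$. By Markov's inequality, both $\mathcal E$ and $v\le3(2V+1)/\delta$ hold outside a further probability $\delta/2$.

Finally, $s=\bar s/(2\sqrt{m(k+1)})$, and the mean squared error in the theorem equals $v/\bar s^2$. The bound on $\theta$ follows from Theorem 5(a). ∎

**Proof of Theorem 3.** Constants in this proof may depend on $\gamma$ and $\delta$. Apply Theorem 2 with failure probability $\delta/2$, taking $k=L$ for $\Phi_B$ and $k=L-1$ for $\Phi_W$. With $\lambda=2\log(4/\gamma)$, set respectively

$$w^*=\frac\lambda s\big(\sqrt{\pi/m}\,\mathbf 1,-\theta\big)\qquad\text{or}\qquad w^*=\frac\lambda s(U,-\theta).$$

Write $y\langle w^*,\Phi\rangle=\lambda(1+\chi)$. Theorems 2, 5 and 7 and Markov's inequality show that, with probability at least $1-\delta$,

$$\mathbb E_{\mathcal D}\chi^2\le C\nu_\star,\qquad \|w^*\|^2\le\frac{Cm}{\epsilon^2L^{4/3}},\qquad \mathbb E_{\mathcal D}\|\Phi\|^2\le CL^2.$$

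Splitting at $\chi=-1/2$ gives $\ell(\lambda(1+\chi))\le e^{-\lambda/2}+(4+2\lambda)\chi^2$. So $L_{\mathcal D}(w^*)\le\gamma/2$ for large $C_1$. Convexity and telescoping of $\|w^t-w^*\|^2$ give

$$\frac1n\sum_{t<n}\mathbb E\,L_{\mathcal D}(w^t)\le L_{\mathcal D}(w^*)+\frac{\|w^*\|^2}{2\eta n}+\frac\eta2\,\mathbb E_{\mathcal D}\|\Phi\|^2\le\gamma.\qquad∎$$

**Proof of Theorem 4.** Let $\mu=\mathbb E_{\mathcal D}[y\Phi(x)]$, so that $\|\mu\|^2=\mathbb E[yy'\langle\Phi(x),\Phi(x')\rangle]$ for independent samples. Theorems 5(b), 7(a) and 8 give

$$\mathbb E[1_{\mathcal E}\|\mu\|^2]\le e^{-cL^{2/3}}+\begin{cases}\Lambda^C/m&\text{for }\Phi_B,\\ \Lambda^C/\sqrt m&\text{for }\Phi_W.\end{cases}$$

If $\log m\le L$, then $\Lambda\le2L$. Otherwise $\Lambda^C/\sqrt m\le e^{-L/4}$. Fix a large constant $C'$, and choose the exponent in the definition of $n_\star$ much larger. By Markov's inequality, with probability at least $1-1/L$, both feature maps satisfy

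$$\|\mu\|^2\le L^{-C'}/n_\star,\qquad \mathbb E_{\mathcal D}\|\Phi\|^2\le L^4,$$

and $\mathcal E$ holds. For the limit kernels, the two bounds follow directly from Theorem 8 and the definitions.

(a) Since $\ell(z)\ge\log2-z/2$, we have $L_{\mathcal D}(w)\ge\log2-\frac12\|w\|\|\mu\|$.

(b) Since $|\ell'|\le1$ and $z|\ell'(z)|\le1$, each step raises $\|w\|^2$ by at most $2\eta+\eta^2\|\Phi(x_t)\|^2$. So $\mathbb E\|w^t\|^2\le2L^4t$. Insert this into the inequality from (a).

(c) A ridge solution, including the minimum-norm one, lies in the span of the training features. It satisfies $\sum_i\langle w,\Phi_B(x_i)\rangle^2\le n$. For $n\le n_W$, Lemma B.2 and Theorem 5(a) show that the Gram matrix of the distinct training inputs is $\succeq L^{-C''}I$, with $C''$ independent of $C'$. Hence $\|w\|^2\le nL^{C''}$. Since $n_W\le n_B$, the squared loss is at least $1-2\|w\|\|\mu\|\ge1-1/L$. ∎
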